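\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,mathtools,geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\def\cA{\mathcal A}\def\cF{\mathcal F}\def\cG{\mathcal G}\def\cH{\mathcal H}
\def\cL{\mathcal L}\def\cO{\mathcal O}\def\cS{\mathcal S}\def\cT{\mathcal T}
\def\bF{\mathbb F}\def\bG{\mathbb G}\def\bH{\mathbb H}\def\bM{\mathbb M}
\def\P{\mathsf P}\def\E{\mathsf E}\def\R{\mathbb R}\def\N{\mathbb N}
\def\fm{\mathfrak m}\def\ud{\,\mathrm d}\def\e{\mathrm e}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf 1}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title[Optimal Annuitization with a Given Life Table]{Optimal Annuitization with a Given Life Table:\\ Sharp Bounds for Ageing Mortality Forces}
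\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
An individual with linear utility chooses when to convert a geometric Brownian fund into a life annuity. Their mortality force $\mu$ is random, independent of the fund and confined to a band $[\mu_m,\mu_M]$. We ask how far the solution is determined by the life table, that is, by the law of the time of death. Call a mortality model \emph{ageing} if the drift of $\mu$ is at least $-(\mu-\mu_m)(\mu_M-\mu)$; all submartingales qualify. The values of the ageing models with a given table fill an interval. Its upper end is attained by a single jump from $\mu_m$ to $\mu_M$, at a date known in advance whose law is explicit. When the fund's return is at least its dividend rate, two more facts hold. First, for a table whose force lies strictly inside the band, immediate annuitization is optimal in all these models if and only if it is optimal under both constant forces $\mu_m$ and $\mu_M$. Second, without a bequest motive the same bounds hold for every model with that table, ageing or not. With a bequest motive the upper bound can fail, and the constant in the drift condition cannot be improved.
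\end{abstract}

\maketitle

\section{Introduction}
A life annuity cannot usually be sold back, so a retiree who buys one gives up the chance to act on later news about their health. The worth of that chance depends on how the news arrives, and a life table does not record this. The same distribution of the age at death can result from steady ageing, from a sequence of accidents, or from a condition diagnosed years before it takes effect.

Buttarazzi, De Angelis and Stabile \cite{BDS} solve the annuitization problem for a piecewise deterministic Markov (PDMP) mortality force, which jumps $N$ times within a band $[\mu_m,\mu_M]$. They illustrate their theory with a single shock, which may move the force from the bottom of the band to the top. Applying the theory requires a choice of jump rates and jump distributions, and many stochastic forces fit the same survival data. This leads to the question of the present paper: \emph{if the band and the life table are fixed, how much can the value and the annuitization threshold vary, and which model is extreme?}

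We find that the single shock is the extreme case, provided that the individual is told its date at time zero. This holds in a class of models, called ageing, which contains every force that does not decrease in conditional mean. Within this class, further jumps, diffusive noise and other sources of health information cannot give a higher value. The effect on the decision is large. In the calibrated example of \cite{BDS} the individual annuitizes at once when wealth exceeds about $20{,}384$ USD. Over ageing models with the same band and table, the largest threshold is about $49{,}028$ USD. If recoveries are unrestricted, no level of wealth makes immediate annuitization optimal in all models.

\subsection{Mortality models and life tables}
Work on the timing of annuitization generally starts from one mortality model. The force is deterministic in \cite{MY} and \cite{DS}. It is a PDMP in \cite{BDS}, and Buttarazzi \cite{Bu} studies one unannounced shock in further detail. Reichling and Smetters \cite{RS} show in discrete time that health shocks can greatly reduce annuity demand. The idea of isolating the effect of randomness by holding the survival curve fixed appears in Huang, Milevsky and Salisbury \cite{HMS}. They compare optimal consumption under a deterministic force and under a diffusive one. We use the same constraint and optimise over models.

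The closest actuarial work on model-free bounds is by Dupret and Motte \cite{DM}. They bound the prices of variable annuity guarantees over mortality processes that match a table at integer ages and may depend on the market. Here the whole survival curve is prescribed and mortality is independent of the market. Every strategy that ignores health news then has the same value in all models, and the width of our bounds is due entirely to the individual's response to information. The role of information in robust bounds for American claims was stressed by Hobson and Neuberger \cite{HN}. Our lower bound is an instance of Blackwell's principle \cite{Bl} that information cannot hurt.

The nearest mathematical results come from differential privacy. After multiplication by $\e^{(\mu_m+\mu_M)t/2}$, survival curves with force in the band become log-Lipschitz functions, and single-shock curves become Laplace kernels. Ghosh, Roughgarden and Sundararajan \cite{GRS} proved that the discrete version of this kernel is optimal for losses that increase with distance. Their theorem was extended to the continuum in \cite{FMM} and to monotone decision problems with real actions in \cite{SY}. Gupte and Sundararajan \cite{GS} characterised the mixtures of the discrete kernel. Our condition on the life table is the continuous counterpart of theirs, and Theorem \ref{thm:recovery}(i) is an optimal stopping counterpart of \cite{GRS}. Those papers treat one signal followed by one action. Here information arrives over time and the actions are stopping times, which are not totally ordered. With a bequest, the analogue of their conclusion can be false.

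\subsection{Mathematical contribution}
Our main result, Theorem \ref{thm:value}, gives the exact range of the value over ageing models with a given table. It allows all the financial and preference parameters of \cite{BDS}, and it requires no Markov property. It reduces an optimisation over processes and filtrations to a one-parameter family of problems with deterministic mortality. To our knowledge, sharp bounds of this kind have not been obtained for annuitization.

The proof writes each path of the survival probability as a \emph{signed} mixture of single-shock curves. We apply this random mixture to the Doob decompositions of the single-shock Snell envelopes, in the spirit of the dual approach to optimal stopping \cite{Ro}. The negative weights must then be controlled. The key observation is that the tail of the mixture is a supermartingale exactly when the model is ageing.

When the fund's return is at least its dividend rate, we obtain two further results. For tables strictly inside the band, the smallest possible region of immediate annuitization is found in closed form (Theorem \ref{thm:region}). Without a bequest, the ageing condition on the model can be dropped (Theorem \ref{thm:recovery}(i)). With a bequest it cannot be dropped in general, nor can its constant be improved (Theorem \ref{thm:recovery}(ii) and Proposition \ref{prop:sharp}). We do not determine the largest value when a bequest and unrestricted recoveries are both present.

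\subsection{Structure of the paper}
Section \ref{sec:form} sets up the problem and states the results, and Section \ref{sec:num} gives two examples. Section \ref{sec:foreseen} treats mortality that is known in advance. Section \ref{sec:ageing} proves the results on ageing models, and Section \ref{sec:rec} those on recoveries. Appendix \ref{app} collects routine estimates.

\section{Problem Formulation}\label{sec:form}

\subsection{Financial and demographic modelling}
The market, contract and preferences are those of \cite{BDS}. Let $B$ be a Brownian motion with augmented filtration $\bF^B$. The fund has return $\theta>0$, dividend rate $\alpha\ge0$ and volatility $\sigma>0$, so that
\[
\ud X_t=\delta X_t\ud t+\sigma X_t\ud B_t,\qquad X_0=x>0,\qquad \delta\coloneqq\theta-\alpha .
\]
We write $X^1$ for the process started at $1$, and $\cL$ for the generator of $X$. An annuity bought at time $\tau$ pays $c(X_\tau-K)$ per year for life. Here $c>0$ is the insurer's conversion rate ($\hat\rho+\hat\mu$ in \cite{BDS}), and $K\in\R$ is a fee or an incentive. The individual discounts at rate $\rho>0$ and gives weight $\nu\in[0,1]$ to a bequest. Fix $0<\mu_m<\mu_M<\infty$ and set
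\[
\Delta\coloneqq\mu_M-\mu_m,\qquad r_m\coloneqq\rho+\mu_m,\qquad r_M\coloneqq\rho+\mu_M .
\]
The well-posedness condition of \cite{BDS} is in force throughout.

\begin{assumption}\label{ass}
$\delta<r_m$.
\end{assumption}

Let $\bM$ be the set of c\`adl\`ag paths $\mu:[0,\infty)\to[\mu_m,\mu_M]$. For $\mu\in\bM$ define
\[
p_t(\mu)\coloneqq\exp\Big(-\int_0^t\mu_s\ud s\Big),\qquad Q_t(\mu)\coloneqq\int_t^\infty\e^{-\rho s}p_s(\mu)\ud s .
\]
The argument $\mu$ is omitted when it is clear.

\begin{definition}
A \emph{mortality model} $\fm=(\bH,\mu)$ consists of a filtration $\bH=(\cH_t)$ that satisfies the usual conditions and is independent of $B$, and an $\bH$-adapted process $\mu$ with paths in $\bM$. Its \emph{life table} is $\bar p_t\coloneqq\E[p_t(\mu)]$. The model is \emph{foreseen} if the whole path $\mu$ is $\cH_0$-measurable. It is \emph{ageing} if
\begin{equation}\label{eq:ageing}
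A_t\coloneqq\mu_t+\int_0^t(\mu_s-\mu_m)(\mu_M-\mu_s)\ud s\quad\text{is an $\bH$-submartingale.}
\end{equation}
\end{definition}

The probability space may vary with the model. The force of the table is $\bar\mu_t\coloneqq\E[\mu_tp_t]/\bar p_t$. It belongs to $\bM$, and $\bar p=p(\bar\mu)$.

Condition \eqref{eq:ageing} holds if $\mu$ is a submartingale, in particular if health never improves. It also permits some improvement on average. In a population with constant individual forces in the band, selection lowers the mean force at a rate equal to the variance of the force among survivors. Given the mean $\mu$, the largest possible variance is $(\mu-\mu_m)(\mu_M-\mu)$.

\begin{remark}\label{rem:pdmp}
In \cite{BDS}, a force that equals $\mu$ after $n$ jumps moves at rate $\lambda_{n+1}$ to a level with law $q(n,\mu,\cdot)$. Jumps of size zero are allowed, and $\lambda_{n+1}=0$ for $n\ge N$. By Dynkin's formula, this model is ageing from every initial state if, for all $(n,\mu)$,
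\begin{equation}\label{eq:pdmp}
\lambda_{n+1}\int(z-\mu)\,q(n,\mu,\mathrm dz)\ge-(\mu-\mu_m)(\mu_M-\mu).
\end{equation}
The left-hand side is bounded. Hence every model of \cite{BDS} is ageing relative to a wider band, obtained by lowering $\mu_m$ slightly and raising $\mu_M$ sufficiently.
\end{remark}

\subsection{Optimization problem}
Let $\cF_t=\cF^B_t\vee\cH_t$, and let $\cT(\bF)$ be the set of $\bF$-stopping times with values in $[0,\infty]$. After the time of death is integrated out, as in the proof of \cite[Prop.~A.1]{BDS}, the individual's value is
\begin{equation}\label{eq:V}
V^\fm(x)\coloneqq\sup_{\tau\in\cT(\bF)}\E\Big[\int_0^\tau\e^{-\rho t}p_t(\alpha+\nu\mu_t)X_t\ud t+\ind_{\{\tau<\infty\}}c(X_\tau-K)Q_\tau\Big].
\end{equation}
Integration by parts (see Appendix \ref{app}) gives
\begin{equation}\label{eq:W}
V^\fm(x)=c(x-K)Q_0(\bar\mu)+W^\fm(x),\qquad W^\fm(x)\coloneqq\sup_{\tau\in\cT(\bF)}\E\Big[\int_0^\tau F_t(\mu)\ud t\Big],
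\end{equation}
where
\begin{equation}\label{eq:F}
F_t(\mu)\coloneqq\e^{-\rho t}p_t\big[cK+(\alpha-c+\nu\mu_t)X_t\big]+c\delta X_tQ_t .
\end{equation}
The first term in \eqref{eq:W} is the value of annuitizing at once, and it depends only on the table. We therefore study $W^\fm\ge0$, the value of the option to wait. The region of immediate annuitization is
\[
\cS^\fm\coloneqq\{x>0:W^\fm(x)=0\}.
\]
For a deterministic path $\mu\in\bM$ and trivial $\bH$, we write $w(x,\mu)$ in place of $W^\fm(x)$.

\subsection{Constant forces and single shocks}\label{sec:const}
For $y\in[0,\infty]$, let $\mu^y$ equal $\mu_m$ on $[0,y)$ and $\mu_M$ on $[y,\infty)$. Put
\[
p^y_t\coloneqq p_t(\mu^y)=\e^{-\mu_Mt+\Delta(t\wedge y)},\qquad w_y(x)\coloneqq w(x,\mu^y).
\]
Thus $w_\infty$ and $w_0$ correspond to the constant forces $\mu_m$ and $\mu_M$. Denote their zero sets by $\cS_m$ and $\cS_M$, respectively. Under the constant force $\mu_i$, $i\in\{m,M\}$, we have
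\[
F_t=\e^{-r_it}(cK+g_iX_t),\qquad g_i\coloneqq\alpha+\nu\mu_i-c+\frac{c\delta}{r_i}.
\]
We recall the solution from \cite[Thm.~2.7 and Sec.~3]{BDS}. The first entry time $\tau_i$ of $X$ into $\cS_i$ is optimal, $cK+g_ix\le0$ on $\cS_i$, and
\begin{itemize}
\item for $K>0$, $\cS_i=[b_i,\infty)$ if $g_i<0$, and $\cS_i=\varnothing$ otherwise;
\item for $K<0$, $\cS_i=(0,b_i]$ if $g_i>0$, and $\cS_i=(0,\infty)$ otherwise;
\item for $K=0$, $\cS_i=(0,\infty)$ if $g_i\le0$, and $\cS_i=\varnothing$ otherwise.
\end{itemize}
The threshold is
\begin{equation}\label{eq:b}
b_i=-\frac{cK}{g_i}\,\frac{(r_i-\delta)\gamma_i}{r_i(\gamma_i-1)},
\end{equation}
where $\gamma_i$ is the root of $\frac12\sigma^2\gamma(\gamma-1)+\delta\gamma=r_i$ with the sign of $K$. The positive root exceeds $1$.

The following function links an arbitrary path to the single shocks:
\begin{equation}\label{eq:G}
G_t(\mu)\coloneqq\e^{\mu_mt}p_t(\mu)\,\frac{\mu_M-\mu_t}{\Delta}\in[0,1].
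\end{equation}
Notice that $G_t(\mu^y)=\ind_{\{t<y\}}$, and that $\E[G_t(\mu)]=G_t(\bar\mu)$ in every model.

\begin{definition}
A table $\bar p=p(\bar\mu)$, $\bar\mu\in\bM$, is \emph{admissible} if $t\mapsto G_t(\bar\mu)$ is non-increasing. In that case, let $\pi$ be the probability measure on $[0,\infty]$ with
\begin{equation}\label{eq:pi}
\pi\big((t,\infty]\big)=\e^{\mu_mt}\,\bar p_t\,\frac{\mu_M-\bar\mu_t}{\Delta},\qquad t\ge0 .
\end{equation}
The \emph{foreseen shock} $\fm^*$ is the model with $\mu=\mu^Y$, where $Y$ has law $\pi$ and generates $\cH_t$ for all $t\ge0$. The table is \emph{interior} if $\mu_m<\bar\mu_t<\mu_M$ for all $t>0$.
\end{definition}

Every table with a non-decreasing force in the band is admissible.

\subsection{Sharp bounds and annuitization strategies}
We can now state the results.

\begin{theorem}[Range of the value]\label{thm:value}
A table is the life table of an ageing model if and only if it is admissible. For an admissible table $\bar p$ and every $x>0$,
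\[
\big\{W^\fm(x):\fm\text{ is ageing and has table }\bar p\big\}=\big[\,w(x,\bar\mu),\ \overline W(x)\,\big],
\]
where
\[
\overline W(x)\coloneqq\int_{[0,\infty]}w_y(x)\,\pi(\mathrm dy).
\]
The lower end is attained by the deterministic force $\bar\mu$, and the upper end by $\fm^*$.
\end{theorem}

The extremal model depends only on the band and the table. It is the same for all levels of wealth and all market, contract and preference parameters.

\begin{theorem}[Immediate annuitization]\label{thm:region}
Let $\theta\ge\alpha$. Every ageing model $\fm$ with table $\bar p$ satisfies
\[
\cS_m\cap\cS_M\subset\cS^\fm\subset\{x>0:w(x,\bar\mu)=0\}.
\]
The second inclusion is an equality for the deterministic force $\bar\mu$. If the table is interior, the first is an equality for $\fm^*$.
\end{theorem}

For example, let $\theta\ge\alpha$, $K>0$ and $g_m,g_M<0$. For every admissible interior table, the least wealth at which annuitizing at once is optimal in all compatible ageing models is $\max\{b_m,b_M\}$. Under \eqref{eq:pdmp}, this number also bounds all the thresholds $b(n,\mu)$ of \cite{BDS}, whatever $N$ is.

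Next we remove \eqref{eq:ageing}. Set $g_*\coloneqq g_m+\nu\Delta$.

\begin{theorem}[Unrestricted recoveries]\label{thm:recovery}
Let $\bar p$ be admissible.
\begin{itemize}
\item[(i)] If $\nu=0$ and $\theta\ge\alpha$, then $w(x,\bar\mu)\le W^\fm(x)\le\overline W(x)$ for all $x>0$ and all mortality models with table $\bar p$.
\item[(ii)] Let $\nu>0$ and $\theta>\max\{\alpha,\rho\}$, and let $\bar p$ be interior. Suppose that $x$ belongs to exactly one of $\cS_m$ and $\cS_M$, or that it belongs to both and $cK+g_*x>0$. Then some foreseen model with table $\bar p$ and at most three jumps has $W^\fm(x)>\overline W(x)$. For each $K$, there is a non-empty open interval of rates $c$ for which this applies to all large $x$.
\end{itemize}
\end{theorem}

The coefficient $g_*$ explains the role of the bequest. Someone who is ill now and expects to recover has two reasons to wait. They keep the bequest while death is most likely, and they will enjoy the growth of the fund over a long life.

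Finally, the constant in \eqref{eq:ageing} is optimal, and the upper bound is approached within the class of \cite{BDS}, although all jumps in that class are unannounced.

\begin{proposition}\label{prop:sharp}
There are parameters $\theta,\alpha,\nu,K$ with the following property. For every $\eps>0$, some model with an admissible table satisfies \eqref{eq:ageing} with the integral multiplied by $1+\eps$, and has $W^\fm(x)>\overline W(x)$ for all $x>0$.
\end{proposition}

\begin{proposition}\label{prop:pdmp}
Let $\bar p$ be admissible. There are models $\fm_k$ as in Remark \ref{rem:pdmp}, with non-decreasing paths, whose tables converge uniformly to $\bar p$ and for which $W^{\fm_k}(x)\to\overline W(x)$ for all $x>0$.
\end{proposition}

\section{Two Illustrations of the Annuitization Decision}\label{sec:num}
We first revisit \cite[Sec.~3]{BDS}, where
\[
\theta=0.087858,\quad\alpha=0.0615,\quad\sigma=0.152952,\quad\rho=0.0404,\quad c=0.122267,\quad\nu=0.35
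\]
and $K=1500$. The force starts at $\mu_m=0.044623$. A shock arrives at rate $0.1$ and, with probability $0.8$, raises it to $\mu_M=2\mu_m$. The table is admissible and interior, with $\pi((t,\infty])=0.2+0.8\,\e^{-0.1t}$. The thresholds reported there are $20{,}383.66$ before the shock, $b_m=32{,}772.84$ and $b_M=49{,}028.47$.

In $\fm^*$ the force has exactly the same law as in this example, and only the information differs. By Theorem \ref{thm:region}, the threshold at time zero rises from $20{,}383.66$ to $49{,}028.47$, and no ageing model in the band has a higher one. Below this level, the individual in $\fm^*$ waits with positive probability. The initial thresholds of the PDMP models in Proposition \ref{prop:pdmp} converge to the same level. Moreover $g_*\approx0.0084>0$. By Theorem \ref{thm:recovery}(ii), at every higher wealth there is a model with recoveries, and with the same table, in which the option to wait has positive value.

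In the second example both bounds are explicit. Let $K=\nu=0$ and $g_M<0<g_m$. Take a constant $\bar\mu\in(\mu_m,\mu_M)$ and put $\bar r=\rho+\bar\mu$. Under this constant force the individual annuitizes at once or never, and
\[
w(x,\bar\mu)=\frac{x}{\bar r-\delta}\Big(\alpha-c+\frac{c\delta}{\bar r}\Big)^+ .
\]
Define $H>0$ by $\e^{-r_mH}=g_m/(g_m-g_M)$. For $t<y$, formula \eqref{eq:F} gives
\[
F_t(\mu^y)=g_m\e^{-r_mt}X_t\big(1-\e^{-r_m(y-t-H)}\big),
\]
while $F_t(\mu^y)<0$ for $t\ge y$. In $\fm^*$ the optimal time is therefore $(Y-H)^+$: the annuity is bought $H$ years before the shock, or at once if the shock is nearer. Since $\pi((t,\infty])=\Delta^{-1}(\mu_M-\bar\mu)\e^{-(\bar\mu-\mu_m)t}$, integration yields
\[
\overline W(x)=\frac{x}{\bar r-\delta}\,\frac{r_mg_m}{\bar r}\,\frac{\mu_M-\bar\mu}{\Delta}\,\e^{-(\bar\mu-\mu_m)H}.
\]
Here $g_M<g_m$ forces $\delta>0$. By Theorem \ref{thm:recovery}(i), this is the maximum over all models in the band with table $\e^{-\bar\mu t}$.

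\section{Optimal Annuitization with a Foreseen Mortality Force}\label{sec:foreseen}
From now on $L$ denotes a constant that depends only on the parameters and may change from line to line. Let $\kappa\coloneqq(r_m-\delta^+)/2>0$, and give $\bM$ the separable metric
\[
d(\mu,\mu')\coloneqq\int_0^\infty\e^{-\kappa t}|\mu_t-\mu'_t|\ud t .
\]
We show in Appendix \ref{app} that, for any pair of random paths $(\mu,\mu')$ independent of $B$,
\begin{equation}\label{eq:lip}
\E\Big[\int_0^\infty|F_t(\mu)-F_t(\mu')|\ud t\Big]\le L(1+x)\,\E[d(\mu,\mu')].
\end{equation}
In particular $w(x,\cdot)$ is Lipschitz, and $y\mapsto w_y(x)$ is continuous on $[0,\infty]$. We also use the filtration $\bG$ given by $\cG_t\coloneqq\cF^B_t\vee\cH_\infty$, in which $B$ is still a Brownian motion.

\begin{proposition}\label{prop:foresight}
Every model satisfies $w(x,\bar\mu)\le W^\fm(x)\le\E[w(x,\mu)]$. The second inequality is an equality if the model is foreseen.
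\end{proposition}

\begin{proof}
The reward \eqref{eq:F} is linear in $(p_t,\mu_tp_t,Q_t)$, so $\E[F_t(\mu)\,|\,\cF^B_\infty]=F_t(\bar\mu)$. Restricting \eqref{eq:W} to $\cT(\bF^B)$ gives the first inequality.

Let $(\mu^{(i)})_{i\in\N}$ be dense in $\bM$, and let $I$ be the first index with $d(\mu,\mu^{(i)})<\eps$. By \eqref{eq:lip}, replacing $\mu$ with $\mu^{(I)}$ changes every expected reward, and also $\E[w(x,\mu)]$, by at most $L(1+x)\eps$. The Snell envelope of an $\bF^B$-adapted reward is unchanged by the independent enlargement to $\bG$. Since $I$ is $\cG_0$-measurable, every $\tau\in\cT(\bF)$ satisfies
\[
\E\Big[\int_0^\tau F_t(\mu^{(I)})\ud t\Big]\le\E\big[w(x,\mu^{(I)})\big].
\]
In a foreseen model $I$ is $\cH_0$-measurable. We may then use an $\eps$-optimal time for $w(x,\mu^{(i)})$ on $\{I=i\}$, which attains the right-hand side up to $\eps$. Let $\eps\to0$.
\end{proof}

The next result compares a single shock with the two constant forces. The idea is to raise the two running rewards until their thresholds coincide, because the two value functions are then ordered.

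\begin{proposition}\label{prop:ends}
If $\delta\ge0$ and $b\in\cS_m\cap\cS_M$, then $w_y(b)=0$ for all $y\in[0,\infty]$.
\end{proposition}

\begin{proof}
We may assume $y<\infty$. Since $Q_t\le\e^{-r_mt}/r_m$ and $\delta\ge0$,
\begin{equation}\label{eq:Fy}
\begin{aligned}
F_t(\mu^y)&\le\e^{-r_mt}(cK+g_mX_t),&&t<y,\\
F_t(\mu^y)&=\e^{-r_my}\e^{-r_M(t-y)}(cK+g_MX_t),\quad&&t\ge y.
\end{aligned}
\end{equation}
If $K=0$, then $g_m,g_M\le0$ and the claim follows. Let $K\ne0$ and $\cO\coloneqq\{z>0:K(b-z)>0\}$. For $i\in\{m,M\}$ set $U_i=0$ outside $\cO$ and
\[
U_i(z)\coloneqq\frac{cK}{r_i}\Big[1-\frac{\gamma_i}{\gamma_i-1}\,\frac zb+\frac1{\gamma_i-1}\Big(\frac zb\Big)^{\gamma_i}\Big],\qquad z\in\cO .
\]
Then $U_i$ is $C^1$ with bounded derivative, $U_i(b)=U_i'(b)=0$, and
\[
U_i''(z)=\frac{c|K|}{z^2}\,\frac{|\gamma_i|}{r_i}\Big(\frac zb\Big)^{\gamma_i}>0,\qquad z\in\cO .
\]
The two roots of $\frac12\sigma^2\gamma(\gamma-1)+\delta\gamma=r$ have product $-2r/\sigma^2$, and their absolute values increase with $r$. Hence $|\gamma_M|/r_M\le|\gamma_m|/r_m$, and $(z/b)^{\gamma_M}\le(z/b)^{\gamma_m}$ on $\cO$. Integrating twice from $b$, we obtain
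\begin{equation}\label{eq:order}
0\le U_M\le U_m .
\end{equation}

On $\cO$ we have
\[
(\cL-r_i)U_i(z)=-cK-\tilde g_iz,\qquad\tilde g_i\coloneqq-\frac{cK}{b}\,\frac{(r_i-\delta)\gamma_i}{r_i(\gamma_i-1)} .
\]
We claim that $\tilde g_i\ge g_i$. If $Kg_i<0$, then $\tilde g_i=g_ib_i/b$ by \eqref{eq:b}, and the claim follows from $b\in\cS_i$. The only other possibility is $K<0$ and $g_i\le0<\tilde g_i$. Points outside $\cO$ belong to $\cS_i$, so $cK+g_iz\le0$ there. Altogether,
\[
(\cL-r_i)U_i(z)+cK+g_iz\le0,\qquad z\ne b .
\]
By It\^o's formula, $\e^{-r_it}U_i(X_t)+\int_0^t\e^{-r_is}(cK+g_iX_s)\ud s$ is a supermartingale. Let $X_0=b$ and $\tau\in\cT(\bF^B)$. We use this property with $i=M$ after time $y$, then \eqref{eq:order}, and then the property with $i=m$. By \eqref{eq:Fy},
\begin{align*}
\E\Big[\int_0^\tau F_t(\mu^y)\ud t\Big]
&\le\E\Big[\int_0^{\tau\wedge y}\e^{-r_mt}(cK+g_mX_t)\ud t+\ind_{\{\tau>y\}}\e^{-r_my}U_M(X_y)\Big]\\
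&\le\E\Big[\int_0^{\tau\wedge y}\e^{-r_mt}(cK+g_mX_t)\ud t+\e^{-r_m(\tau\wedge y)}U_m(X_{\tau\wedge y})\Big]\\
&\le U_m(b)=0.\qedhere
\end{align*}
\end{proof}

\section{Optimal Annuitization with an Ageing Mortality Force}\label{sec:ageing}

\subsection{Signed mixtures of single shocks}
For $\mu\in\bM$ put $D_t\coloneqq\e^{\mu_mt}p_t$. Then $0\le G\le D\le1$ and, almost everywhere,
\begin{equation}\label{eq:D}
D'_t=-\Delta(D_t-G_t),\qquad(\e^{\Delta t}D_t)'=\Delta\e^{\Delta t}G_t .
\end{equation}

\begin{lemma}\label{lem:super}
A model is ageing if and only if $G(\mu)$ is an $\bH$-supermartingale.
\end{lemma}

\begin{proof}
Either property makes $\mu$ a semimartingale. We have $\Delta\cdot G=D(\mu_M-\mu)$ and $D'=-(\mu-\mu_m)D$. The product rule then gives $\ud G_t=-\Delta^{-1}D_t\ud A_t$, with $A$ as in \eqref{eq:ageing}. The processes $D$ and $1/D$ are positive, continuous and adapted. They, $A$ and $G$ are all bounded by constants on compact time intervals. The equivalence follows.
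\end{proof}

Let $\cA$ be the space of functions $\varphi:[0,\infty]\to\R$ for which
\[
\|\varphi\|\coloneqq|\varphi(0)|+\sup_{y\ne z}\frac{|\varphi(y)-\varphi(z)|}{|\e^{-\mu_my}-\e^{-\mu_mz}|}<\infty .
\]
Such functions are absolutely continuous with $\int_0^\infty|\varphi'|\ud y\le\|\varphi\|$, and $\|\varphi^\pm\|\le\|\varphi\|$. The functions $y\mapsto p^y_t$ are bounded in $\cA$ uniformly in $t$, because $|\partial_yp^y_t|\le\Delta\e^{-\mu_my}$. For $\mu\in\bM$ define the linear functional
\[
\ell_\mu(\varphi)\coloneqq\varphi(0)+\int_0^\infty\varphi'(y)G_y(\mu)\ud y,\qquad\varphi\in\cA .
\]
It plays the role of integration against a signed law with tail $G$, although $G$ need not have bounded variation. By Fubini's theorem, $\ell_\mu$ commutes with integration of a measurable family in $\cA$ whose norm is integrable. Since $\E[G_y(\mu)]=G_y(\bar\mu)$, a model with an admissible table satisfies
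\begin{equation}\label{eq:mean}
\E[\ell_\mu(\varphi)]=\ell_{\bar\mu}(\varphi)=\int_{[0,\infty]}\varphi\ud\pi,\qquad\varphi\in\cA .
\end{equation}

\begin{lemma}\label{lem:rep}
If $\varphi\in\cA$ and $\varphi(y)=\e^{\Delta y}\varphi(0)$ for $y\le t$, then
\begin{equation}\label{eq:rep}
\ell_\mu(\varphi)=\varphi(t)D_t+\int_t^\infty\varphi'(y)G_y\ud y .
\end{equation}
In particular, $\ell_\mu(y\mapsto p_t^y)=p_t(\mu)$.
\end{lemma}

\begin{proof}
By \eqref{eq:D}, $1+\int_0^t\Delta\e^{\Delta y}G_y\ud y=\e^{\Delta t}D_t$, which gives \eqref{eq:rep}. The function $y\mapsto p_t^y$ satisfies the hypothesis and equals $\e^{-\mu_mt}$ on $[t,\infty]$.
\end{proof}

The functional $\ell_\mu$ is not positive in general. In an ageing model it is positive in conditional mean, on the functions that we need.

\begin{lemma}\label{lem:pos}
Let the model be ageing. Let $\varphi\ge0$ be an $\cF_t$-measurable random function in $\cA$, with $\E\|\varphi\|<\infty$ and $\varphi(y)=\e^{\Delta y}\varphi(0)$ for $y\le t$. Then $\E[\ell_\mu(\varphi)\,|\,\cF_t]\ge0$.
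\end{lemma}

\begin{proof}
By \eqref{eq:rep} and $D\ge G$, we have $\ell_\mu(\varphi)\ge\varphi(t)G_t+\int_t^\infty\varphi'G\ud y$. Put $y_i=t+i/k$. Since $G$ is bounded and right-continuous, this lower bound is the limit in $L^1$, as $k\to\infty$, of
\begin{align*}
&\varphi(y_0)G_{y_0}+\sum_{i=0}^{k^2-1}\big(\varphi(y_{i+1})-\varphi(y_i)\big)G_{y_{i+1}}\\
&\qquad=\sum_{i=0}^{k^2-1}\varphi(y_i)\big(G_{y_i}-G_{y_{i+1}}\big)+\varphi(y_{k^2})G_{y_{k^2}} .
\end{align*}
By Lemma \ref{lem:super} and independence, $G$ is a non-negative $\bF$-supermartingale. Each term on the right therefore has non-negative conditional expectation given $\cF_t$.
\end{proof}

\subsection{A recursive formulation}\label{sec:grid}
We work on a time grid, which avoids any appeal to the regularity of free boundaries. Fix $x>0$ and $n\in\N$, and let $h=1/n$, $t_j=jh$ and $J=n^2$. For $\xi>0$ and $\mu\in\bM$ define the one-step reward
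\begin{equation}\label{eq:f}
f_j(\xi,\mu)\coloneqq\e^{-\rho t_j}\Big[h\big(cK+(\alpha-c)\xi\big)p_{t_j}+\nu\xi\big(p_{t_j}-p_{t_{j+1}}\big)\Big]+hc\delta\xi Q_{t_j}.
\end{equation}
For $\tau\in\cT(\bF)$, the index $\iota\coloneqq\lceil\tau/h\rceil\wedge J$ is a stopping time of $(\cF_{t_j})_j$. By Appendix \ref{app},
\begin{equation}\label{eq:grid}
\E\Big|\int_0^\tau F_t(\mu)\ud t-\sum_{j<\iota}f_j(X_{t_j},\mu)\Big|\le\eps_n,
\end{equation}
where $\eps_n\to0$ depends neither on the model nor on $\tau$.

The continuation values of the single-shock problems are given by $C_J\equiv0$ and
\begin{equation}\label{eq:C}
C_j(\xi,y)\coloneqq f_j(\xi,\mu^y)+\E\big[C^+_{j+1}(\xi X^1_h,y)\big],\qquad0\le j<J .
\end{equation}
By dynamic programming, $C_0^+(x,y)$ is the value of the discrete problem with force $\mu^y$. Hence \eqref{eq:grid} gives
\begin{equation}\label{eq:C0}
C_0^+(x,y)\le w_y(x)+\eps_n .
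\end{equation}
Backward induction shows that $\|C_j(\xi,\cdot)\|\le L_n(1+\xi)$ for some constant $L_n$. The reward $f_j$ is linear in $(p_s)_{s\ge t_j}$, and $p_s^y=\e^{\Delta y}p^0_s$ for $s\ge y$. A second backward induction therefore gives
\begin{equation}\label{eq:scale}
C_j(\xi,y)=\e^{\Delta y}C_j(\xi,0),\qquad y\le t_j .
\end{equation}
In words, the date of a past shock affects only the probability of still being alive.

\begin{proposition}\label{prop:dual}
Let $\fm$ be any model with an admissible table, and put
\[
Z_j^\pm\coloneqq\ell_\mu\big(C_j^\pm(X_{t_j},\cdot)\big).
\]
If $\E[Z_j^\pm\,|\,\cF_{t_j}]\ge0$ for both signs and all $n$ and $j$, then $W^\fm(x)\le\overline W(x)$.
\end{proposition}

\begin{proof}
Fix a path $\mu$ and apply $\ell_\mu$ to \eqref{eq:C} in the variable $y$. By Lemma \ref{lem:rep} and linearity, $y\mapsto f_j(\xi,\mu^y)$ is sent to $f_j(\xi,\mu)$. Now take for $\mu$ the random path of the model, which is $\cG_0$-measurable, and let $\xi=X_{t_j}$. The Markov property of $X$ in $\bG$ yields
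\[
f_j(X_{t_j},\mu)=Z_j^+-Z_j^--\E[Z^+_{j+1}\,|\,\cG_{t_j}].
\]
Multiply by $\ind_{\{\iota>j\}}$, take expectations and sum over $j$. We obtain
\[
\E\Big[\sum_{j<\iota}f_j(X_{t_j},\mu)\Big]=\E[Z_0^+]-\sum_{j=0}^J\E\big[\ind_{\{\iota=j\}}Z_j^++\ind_{\{\iota>j\}}Z_j^-\big].
\]
Both indicators are $\cF_{t_j}$-measurable, so the last sum is non-negative. By \eqref{eq:mean} and \eqref{eq:C0}, $\E[Z_0^+]\le\overline W(x)+\eps_n$. Thus $W^\fm(x)\le\overline W(x)+2\eps_n$ by \eqref{eq:grid}, and we let $n\to\infty$.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:value} and \ref{thm:region}}
We now combine the preceding results.

\begin{proof}[Proof of Theorem \ref{thm:value}]
In an ageing model, $G_t(\bar\mu)=\E[G_t(\mu)]$ is non-increasing by Lemma \ref{lem:super}. Conversely, if the table is admissible, the same lemma shows that the deterministic force $\bar\mu$ is ageing.

Let $\fm$ be ageing with table $\bar p$. The lower bound is in Proposition \ref{prop:foresight}. By \eqref{eq:scale}, Lemma \ref{lem:pos} applies to $\varphi=C^\pm_j(X_{t_j},\cdot)$ with $t=t_j$. Proposition \ref{prop:dual} then gives the upper bound.

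The model $\fm^*$ has non-decreasing paths, so it is ageing. By \eqref{eq:mean} and Lemma \ref{lem:rep}, its table is
\[
\int_{[0,\infty]}p^y_t\,\pi(\mathrm dy)=\ell_{\bar\mu}(y\mapsto p^y_t)=\bar p_t .
\]
Its value is $\overline W(x)$ by Proposition \ref{prop:foresight}. Finally, let an independent coin, observed at time zero, choose between $\fm^*$ and the deterministic force $\bar\mu$. The resulting model is foreseen and ageing, and has table $\bar p$. As the bias of the coin varies, its value covers the interval.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:region}]
The second inclusion follows from the lower bound. On $\cS_m\cap\cS_M$ we have $\overline W=0$ by Proposition \ref{prop:ends}, so the first follows from the upper bound. If the table is interior, then $0<G_t(\bar\mu)<1$ for all $t>0$. Hence $0$ and $\infty$ lie in the support of $\pi$. The function $y\mapsto w_y(x)$ is continuous and non-negative on $[0,\infty]$, so $\overline W(x)=0$ forces $w_0(x)=w_\infty(x)=0$.
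\end{proof}

\subsection{Approximation by piecewise deterministic forces}
In the following construction a small early jump acts as a diagnosis, and the jump counter acts as a clock.

\begin{proof}[Proof of Proposition \ref{prop:pdmp}]
For $k\ge2$ let $N=k^2$, and let $T_1<\dots<T_N$ be the first arrival times of a Poisson process of rate $k$. Take an independent $Y$ with law $\pi$, and put $I=(\lceil kY\rceil\vee2)\wedge N$ and $Y_k=I/k$. Define $\fm_k$ by
\[
\mu_t=\mu_m\ind_{\{t<T_1\}}+\Big(\mu_m+\frac{\Delta I}{N^2}\Big)\ind_{\{T_1\le t<T_I\}}+\mu_M\ind_{\{t\ge T_I\}},
\]
with the filtration generated by $\mu$ and the counter. The intermediate level determines $I$. This is therefore a model as in Remark \ref{rem:pdmp}, with $\lambda_1=\dots=\lambda_N=k$ and deterministic transitions after the first.

In $[0,\infty]$ we have $Y_k\to Y$ almost surely. Also $T_I\to Y$ in probability, because given $I$ the ratio $T_I/Y_k$ has mean $1$ and variance $1/I$. Hence $\E[d(\mu,\mu^Y)]$ and $\E[d(\mu,\mu^{Y_k})]$ tend to zero. The tables converge locally uniformly by \eqref{eq:pdiff}, and then uniformly because they are bounded by $\e^{-\mu_mt}$. Proposition \ref{prop:foresight} and \eqref{eq:lip} give $\limsup_kW^{\fm_k}(x)\le\overline W(x)$.

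Let $\tau^{(i)}\in\cT(\bF^B)$ be $1/k$-optimal for $w_{i/k}(x)$. Since $I$ is revealed at $T_1$, the time $\tau^{(I)}\vee T_1$ belongs to $\cT(\bF)$. By \eqref{eq:bound}, the delay costs at most $L(1+x)\E[T_1]=L(1+x)/k$. Together with \eqref{eq:lip}, this gives
\[
W^{\fm_k}(x)\ge\E[w_{Y_k}(x)]-L(1+x)\Big(\frac1k+\E[d(\mu,\mu^{Y_k})]\Big).
\]
The right-hand side converges to $\overline W(x)$.
\end{proof}

\section{Optimal Annuitization with Recoveries in the Mortality Force}\label{sec:rec}

\subsection{The case without a bequest}
Here the variables $Z_j^\pm$ are non-negative path by path.

\begin{proof}[Proof of Theorem \ref{thm:recovery}(i)]
We show by backward induction that $C_j(\xi,\cdot)$ is non-decreasing on $[t_j,\infty]$. This is trivial for $j=J$. If it holds for $j+1$, then \eqref{eq:scale} shows that $C^+_{j+1}(\xi,\cdot)$ is non-decreasing on all of $[0,\infty]$. For $y\ge t_j$, the quantity $p^y_{t_j}$ is constant and $Q_{t_j}(\mu^y)$ is non-decreasing. Since $\nu=0$ and $\delta\ge0$, the reward $f_j(\xi,\mu^y)$ is non-decreasing there as well. The induction step now follows from \eqref{eq:C}.

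Fix $\mu\in\bM$. The function $C_j^+(\xi,\cdot)$ is non-negative and non-decreasing, and $G\ge0$. Hence $Z_j^+\ge0$ by the definition of $\ell_\mu$. Next let $\varphi=C_j^-(\xi,\cdot)$. Then $\e^{-\Delta y}\varphi(y)$ is constant on $[0,t_j]$ and non-increasing afterwards, so $\varphi'\le\Delta\varphi$ almost everywhere. Write $G=D-(D-G)$ and integrate by parts using \eqref{eq:D}. With $D_\infty=\lim_{t\to\infty}D_t$, we find
\[
\ell_\mu(\varphi)=\varphi(\infty)D_\infty+\int_0^\infty\big(\Delta\varphi(y)-\varphi'(y)\big)(D_y-G_y)\ud y\ge0 .
\]
Thus $Z_j^-\ge0$. Propositions \ref{prop:foresight} and \ref{prop:dual} complete the proof.
\end{proof}

\subsection{The case with a bequest}
For $0\le y<z<y'\le\infty$, let $\zeta^{y,z,y'}$ equal $\mu_M$ on $[y,z)\cup[y',\infty)$ and $\mu_m$ elsewhere. Checking $t\le z$ and $t>z$ separately, we get
\begin{equation}\label{eq:swap}
p_t(\zeta^{y,z,y'})+\e^{-\Delta(z-y)}p^z_t=p_t^y+\e^{-\Delta(z-y)}p_t^{y'} .
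\end{equation}
This says that the table is unchanged when equal numbers of ill and healthy survivors exchange their futures at time $z$. We look for a profitable exchange. Write $\zeta^z\coloneqq\zeta^{0,z,\infty}$ for an illness that ends permanently at $z$.

\begin{lemma}\label{lem:gain}
Under the hypotheses of Theorem \ref{thm:recovery}(ii), there is $z\in(0,\infty)$ with
\[
w(x,\zeta^z)>w_0(x)+\e^{-\Delta z}w_\infty(x).
\]
\end{lemma}

\begin{proof}
For $t\ge z$ we have $F_t(\zeta^z)=\e^{-\Delta z}F_t(\mu^\infty)$. As $z\downarrow0$, uniformly in $t<z$,
\begin{equation}\label{eq:small}
\begin{aligned}
F_t(\zeta^z)&=cK+g_*X_t+O(z)(1+X_t),\\
\e^{-\Delta z}F_t(\mu^\infty)&=cK+g_mX_t+O(z)(1+X_t).
\end{aligned}
\end{equation}

\emph{Case 1: $x\in\cS_m\cap\cS_M$ and $cK+g_*x>0$.} Here $w_0(x)=w_\infty(x)=0$. Stopping at $z$ gives $w(x,\zeta^z)\ge(cK+g_*x)z+o(z)$, which is positive for small $z$.

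\emph{Case 2: $x\in\cS_M\setminus\cS_m$.} Here $w_0(x)=0$ and $\tau_m>0$ almost surely. Using $\tau_m$ and \eqref{eq:small},
\[
w(x,\zeta^z)-\e^{-\Delta z}w_\infty(x)\ge\nu\Delta\,\E\Big[\int_0^{\tau_m\wedge z}X_t\ud t\Big]+O(z^2)=\nu\Delta xz+o(z).
\]
This is again positive for small $z$.

\emph{Case 3: $x\in\cS_m\setminus\cS_M$.} Here $w_\infty(x)=0$, and we take $z$ large. Let $a\coloneqq c/r_m-c/r_M>0$. For $t<z$,
\[
F_t(\zeta^z)=F_t(\mu^0)+a\delta\e^{-r_Mz}X_t .
\]
Stop at $\tau_M$ if $\tau_M\le z$, and otherwise at the first entry into $\cS_m$ from time $z$ on. Since $\tau_M$ is optimal for $w_0(x)$, the Markov property gives
\begin{equation}\label{eq:late}
\begin{aligned}
&\e^{r_Mz}\big(w(x,\zeta^z)-w_0(x)\big)\\
&\qquad\ge a\delta\,\E\Big[\int_0^{\tau_M\wedge z}X_t\ud t\Big]+\E\big[\ind_{\{\tau_M>z\}}(w_\infty-w_0)(X_z)\big].
\end{aligned}
\end{equation}

Suppose first that $\cS_M=[b_M,\infty)$, so that $K>0$. The function $w_\infty-w_0$ is bounded on $(0,b_M)$ and tends to $aK$ at zero. On $\{\tau_M=\infty\}$ we have $X_z\to0$ almost surely. The last term in \eqref{eq:late} therefore tends to $aK\,\P(\tau_M=\infty)\ge0$. The preceding term is positive and increasing in $z$, so the claim follows.

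Otherwise $\cS_M$ is empty or equals $(0,b_M]$, and $g_M\ge0$. For $\xi>0$ we then have
\[
w_0(\xi)\le\frac{g_M\xi}{r_M-\delta}+\frac{c|K|}{r_m},\qquad w_\infty(\xi)\ge\frac{g_m\xi}{r_m-\delta}-\frac{c|K|}{r_m},
\]
where the second bound comes from never stopping. Put
\[
\beta_i\coloneqq\frac{g_i}{r_i-\delta}+\frac c{r_i}=\nu+\frac{(1-\nu)\alpha+\nu(\theta-\rho)}{r_i-\delta}.
\]
Since $\nu>0$ and $\theta>\rho$, we have $\beta_m>\beta_M$. The first term on the right of \eqref{eq:late} equals $a(\E[X_{\tau_M\wedge z}]-x)$. The whole right-hand side is thus at least
\[
(\beta_m-\beta_M)\,\E\big[\ind_{\{\tau_M>z\}}X_z\big]-ax-2c|K|/r_m .
\]
By Girsanov's theorem, $\E[\ind_{\{\tau_M>z\}}X_z]=x\e^{\delta z}\widehat\P(\tau_M>z)$, where $\log X$ has drift $\delta+\sigma^2/2>0$ under $\widehat\P$. As $x\notin\cS_M$, we have $\widehat\P(\tau_M=\infty)>0$. The lower bound therefore tends to infinity with $z$.
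\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:recovery}(ii)]
Take $z$ from Lemma \ref{lem:gain} and define
\[
\Gamma(y,y')\coloneqq w(x,\zeta^{y,z,y'})-w_y(x)+\e^{-\Delta(z-y)}\big(w_z(x)-w_{y'}(x)\big).
\]
Then $\Gamma(0,\infty)>0$, because $w_z\ge0$. By \eqref{eq:lip}, $\Gamma$ is continuous. Choose $\eta>0$ with $\eta<z<1/\eta$ such that $\Gamma>0$ on $R\coloneqq[0,\eta]\times[1/\eta,\infty]$. Writing $[\mu]$ for the unit mass at the path $\mu$, set
\begin{align*}
\Pi\coloneqq{}&\int_{[0,\infty]}[\mu^y]\,\pi(\mathrm dy)\\
&+\iint_R\Big([\zeta^{y,z,y'}]-[\mu^y]+\e^{-\Delta(z-y)}\big([\mu^z]-[\mu^{y'}]\big)\Big)\pi(\mathrm dy)\pi(\mathrm dy').
\end{align*}
The two negative terms involve disjoint sets of shock dates, and each has density at most $1$ with respect to $\pi$. Hence $\Pi$ is a probability measure on paths with at most three jumps. By \eqref{eq:swap}, the foreseen model $\fm$ with path law $\Pi$ has table $\bar p$. The table is interior, so $(\pi\otimes\pi)(R)>0$. Proposition \ref{prop:foresight} now gives
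\[
W^\fm(x)=\overline W(x)+\iint_R\Gamma(y,y')\,\pi(\mathrm dy)\pi(\mathrm dy')>\overline W(x).
\]

For the last assertion, $g_*=\alpha+\nu\mu_M-c(1-\delta/r_m)$ is decreasing in $c$ and vanishes at some $c_*>0$. Since $\nu,\delta>0$, we have $g_*>\max\{g_m,g_M\}$ for every $c>0$. For $c$ slightly below $c_*$ it follows that $\max\{g_m,g_M\}<0<g_*$. All large $x$ then lie in $\cS_m\cap\cS_M$ and satisfy $cK+g_*x>0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
Take $K=0$ and
\[
\nu=\frac{c\delta}{r_mr_M},\qquad\alpha=c-\nu\mu_m-\frac{c\delta}{r_m},\qquad\theta=\alpha+\delta,
\]
with $\delta\in(0,r_m)$ so small that $\nu\le1$ and $\alpha>0$. Then $g_m=g_M=0$. By Proposition \ref{prop:ends}, $\overline W\equiv0$ for every admissible table.

Let $\zeta$ solve $\zeta'=-(1+\eps)(\zeta-\mu_m)(\mu_M-\zeta)$ with $\zeta_0\in(\mu_m,\mu_M)$. The formula in the proof of Lemma \ref{lem:super} shows that $G=G(\zeta)$ is smooth and strictly increasing. Let $G_\infty\le1$ be its limit. Integrating by parts in the identity $p_t(\zeta)=\ell_\zeta(y\mapsto p^y_t)$, we obtain
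\begin{equation}\label{eq:log}
p_t(\zeta)+\int_0^\infty p^y_t\ud G_y=(1-G_0)p^0_t+G_\infty p_t^\infty .
\end{equation}
After division by $1+G_\infty-G_0$, each side is the table of a foreseen model. The model on the right has constant paths, so the common table is admissible. Every path of the model $\fm$ on the left satisfies the relaxed form of \eqref{eq:ageing}.

The reward $F_0$ is linear in the survival curve, with $\mu_0p_0$ read as minus its right derivative at zero. We have $F_0(\mu^0)=F_0(\mu^\infty)=0$, whereas $F_0(\mu^y)=c\delta x(Q_0(\mu^y)-1/r_m)<0$ for $0<y<\infty$. Thus \eqref{eq:log} gives $F_0(\zeta)>0$. Stopping at a small deterministic time shows that $w(x,\zeta)>0$. The path $\zeta$ has positive probability in $\fm$, so $W^\fm(x)>0$ by Proposition \ref{prop:foresight}.
\end{proof}

\appendix
\section{Lagrange formulation and estimates}\label{app}
We have $p_t\le\e^{-\mu_mt}$ and $Q_t\le\e^{-r_mt}/r_m$. Therefore
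\begin{equation}\label{eq:bound}
|F_t(\mu)|\le L\e^{-r_mt}(1+X_t),\qquad\E\big[\e^{-r_mt}(1+X_t)\big]\le(1+x)\e^{-2\kappa t}.
\end{equation}
Under Assumption \ref{ass}, $\e^{-r_mt}X_t\to0$ almost surely, and $\E[\sup_{t\ge0}\e^{-r_mt}X_t]\le Lx$ by \cite[Prop.~4.2]{BDS}.

\begin{proof}[Proof of \eqref{eq:W}]
The process $Q$ is $\bG$-adapted and absolutely continuous, and
\[
\ud\big((X_t-K)Q_t\big)=\big(\delta X_tQ_t-(X_t-K)\e^{-\rho t}p_t\big)\ud t+\sigma X_tQ_t\ud B_t .
\]
Take expectations at $\tau\wedge T$ and let $T\to\infty$ by dominated convergence. Substitute the result in \eqref{eq:V}, and use $\E[Q_0(\mu)]=Q_0(\bar\mu)$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:lip}]
For two paths,
\begin{equation}\label{eq:pdiff}
|p_t(\mu)-p_t(\mu')|\le\e^{-\mu_mt}\int_0^t|\mu_s-\mu'_s|\ud s\le\e^{(\kappa-\mu_m)t}d(\mu,\mu').
\end{equation}
Since $\kappa<r_m$, it follows that $|Q_t(\mu)-Q_t(\mu')|\le L\e^{(\kappa-r_m)t}d(\mu,\mu')$. Hence
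\[
|F_t(\mu)-F_t(\mu')|\le L\e^{-r_mt}(1+X_t)\big(\e^{\kappa t}d(\mu,\mu')+|\mu_t-\mu'_t|\big).
\]
Take expectations using independence and \eqref{eq:bound}, and integrate in $t$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:grid}]
We have $p_{t_j}-p_{t_{j+1}}=\int_{t_j}^{t_{j+1}}\mu_tp_t\ud t$. The derivatives of $\e^{-\rho t}p_t$ and $Q_t$ are bounded in absolute value by $L\e^{-r_mt}$. Consequently, for every path,
\[
\Big|f_j(X_{t_j},\mu)-\int_{t_j}^{t_{j+1}}F_t(\mu)\ud t\Big|\le L\int_{t_j}^{t_{j+1}}\e^{-r_mt}\big(|X_t-X_{t_j}|+h(1+X_t)\big)\ud t .
\]
On $[t_j,t_{j+1}]$ we have $\E|X_t-X_{t_j}|\le Lx\e^{\delta t}\sqrt h$. The sum of these errors therefore has expectation at most $L(1+x)\sqrt h$. Rounding $\tau$ up to the grid changes the integral by at most $Lh\sup_t\e^{-r_mt}(1+X_t)$. By \eqref{eq:bound}, truncation at $t_J=n$ costs at most $L(1+x)\e^{-2\kappa n}$ in expectation. We may thus take $\eps_n=L(1+x)(n^{-1/2}+\e^{-2\kappa n})$.
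\end{proof}

\end{document}
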